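# A STRONG LAW FOR THE OSCILLATION OF THE EMPIRICAL PROCESS OVER MOVING CONVEX WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex window is moved over a sample from a bounded continuous density in $\mathbb R^d$. We find the exact almost sure size of the largest change in the empirical process caused by a shift or dilation of order $h_n$, for $h_n=cn^{-1}\log n$ and for larger $h_n$ under the usual regularity conditions. The limit depends on how the normals of the window concentrate on subspaces, and it can be smaller than the constant given by a union bound. The corresponding law for the ordinary modulus of continuity of the multivariate uniform empirical process is also obtained.

*AMS subject classifications:* Primary 60F15; Secondary 60G17, 52A20.

*Key words and phrases:* multivariate empirical process, oscillation modulus, convex body, subspace concentration.

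## 1. INTRODUCTION AND NOTATION

Consider independent random vectors $X_1,X_2,\ldots$ in $\mathbb R^d$ whose common law $F$ has a bounded, upper semicontinuous density $f$. The uniform law on $[0,1]^d$ is an example. With $\hat F_n$ the empirical measure of the first $n$ vectors, put

$$U_n\{B\}=n^{1/2}(\hat F_n\{B\}-F\{B\}),\qquad U_n(t)=U_n\{x:x\le t\}.\tag{1.1}$$

For the uniform law, Einmahl & Ruymgaart [8] distinguish two oscillation moduli. One is the supremum $\omega_n(h)$ of $|U_n\{R\}|$ over rectangles with sides at most $h$. The other is

$$\omega_n'(h)=\sup\{|U_n(s)-U_n(t)|:\ s,t\in[0,1]^d,\ \|s-t\|\le h\}.\tag{1.2}$$

For $x>0$ let $\beta_x^+>1$ solve $\beta(\log\beta-1)+1=1/x$, and write

$$b_c(\lambda)=\lambda c^{1/2}(\beta^+_{c\lambda}-1),\qquad b_\infty(\lambda)=(2\lambda)^{1/2},\qquad b_c(0)=0.\tag{1.3}$$

The result of [8] is that $\omega_n(h_n)/(h_n^d\log h_n^{-d})^{1/2}\to b_c(1)$ a.s. when $h_n^d=cn^{-1}\log n$. This is the value found for $d=1$ by Mason, Shorack & Wellner [13]. The modulus (1.2) is left aside in [8].

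Since $U_n(t)$ is the value of $U_n$ on a translated orthant, (1.2) measures how much the content of a window can change when the window is moved slightly. We ask for the strong law of this quantity, and for its dependence on the shape of the window.

Let $K$ be any convex body with the origin in its interior. For $z=(t,r)\in\mathbb R^d\times(0,\infty)$ write $zy=t+ry$, so that $zK$ is the window with location $t$ and bandwidth $r$. Let $Z=T\times[r_1,r_2]$, where $T$ is a convex body and $0<r_1\le r_2$. Denote the dimension of $Z$ by $p$. Thus $p=d$ for a fixed bandwidth and $p=d+1$ otherwise. Differences of points of $Z$ are regarded as vectors in $\mathbb R^p$. Given a compact convex set $A\subset\mathbb R^{d+1}$ containing $0$, define

$$\Omega_n(h)=\sup_{z\in Z,\ a\in A}|U_n\{(z+ha)K\}-U_n\{zK\}|.\tag{1.4}$$

We consider sequences with

$$h_n\to0,\qquad nh_n/\log(1/h_n)\to c\in(0,\infty],\tag{1.5}$$

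$$h_n\downarrow\ \text{ and }\ nh_n\uparrow\ \text{ eventually},\qquad \log(1/h_n)/\log\log n\to\infty.\tag{1.6}$$

These include $h_n=cn^{-1}\log n$. The case $c=0$ is not treated.

Let $H$ be the support function of $K$. For a unit vector $u$ put $\bar u=(u,H(u))$, and let $\xi(u)$ consist of the first $p$ coordinates of $\bar u$. For a fixed bandwidth, $\xi(u)=u$. Let $\sigma$ denote surface measure. Almost every $y\in\partial K$ is *regular*, that is, has a unique outer unit normal $\nu(y)$. For $z=(t,r)$ and $a=(v,\rho)$, the flow of probability through the moving boundary is described by the signed measure

$$m_{z,a}(E)=r^{d-1}\int_{\{y\in\partial K:\ \xi(\nu(y))\in E\}}\langle v+\rho y,\nu(y)\rangle f(zy)\,d\sigma(y),\qquad E\subset\mathbb R^p.\tag{1.7}$$

With $\tau=c^{-1/2}$ let

$$\Lambda(\theta)=\tau^{-2}(e^{\tau\theta}-1-\tau\theta),\qquad J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).$$

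Both functions are read as $\theta^2/2$ if $c=\infty$. For a finite signed measure $m=m^+-m^-$ on $\mathbb R^p$ define

$$\Gamma(m)=\int_0^\infty\min_L\big\{\dim L+J(\theta)\,m^+(\mathbb R^p\setminus L)+J(-\theta)\,m^-(\mathbb R^p\setminus L)\big\}\,\frac{d\theta}{\theta^2},\tag{1.8}$$

where $L$ runs through the linear subspaces of $\mathbb R^p$. Finally put

$$\gamma(z)=\sup_{a\in A}\max\{\Gamma(m_{z,a}),\Gamma(-m_{z,a})\}.$$

Theorem 2.1 shows, under (1.5) and (1.6), that for continuous $f$

$$\lim_{n\to\infty}\frac{\Omega_n(h_n)}{(h_n\log(1/h_n))^{1/2}}=\sup_{z\in Z}\gamma(z)\quad\text{a.s.}\tag{1.9}$$

It also admits the discontinuities of $f$ that occur in (1.2).

A union bound over the $h^{-p}$ distinguishable windows corresponds to using only $L=\{0\}$ and $L=\mathbb R^p$ in (1.8). The other subspaces matter because a flat, cylindrical or conical part of the boundary can slide along itself, and then meets fewer different configurations of points. In Section 3 we show that, if $c=\infty$ or $m\ge0$, the constant $\Gamma(m)$ is a sum of $p$ of the one-dimensional constants (1.3). For dilations of a window over a uniform sample, the union bound is sharp exactly when $K$ satisfies subspace concentration inequalities known from convex geometry.

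The exact laws of Stute [17], Deheuvels & Mason [5], Mason [12] and Varron [20], like those of [8] and [13], concern small sets of which there are enough disjoint copies to match the union bound. Here the increments live on shells of volume of order $h$, and only $O(1/h)$ of these can be disjoint. Alexander [1] gives rates for sample moduli over general Vapnik–Červonenkis classes. Einmahl & Khmaladze [7] prove central limit theorems near the boundary of one fixed convex body, and Molchanov & Nagy [14] study empirical measures of translates of a convex body in connection with data depth. Orey & Pruitt [16] treat a Brownian sheet counterpart of (1.2). To our knowledge the limit (1.9) has not been determined before.

Several ideas are borrowed. The mechanism behind (1.8) is that of Derrida's generalized random energy model [6], in the nonhierarchical form of Bolthausen & Kistler [2]. In that model finitely many sets of coordinates play the role of our subspaces, and independence is built in. Lemma 2.2 adapts the standard decomposition of a submodular function; cf. Fujishige [11]. The use of concentration to strengthen a weak second moment bound goes back to Frieze [10].

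We close this section with three known inequalities. Write $Fg=\int g\,dF$. Call $\mathcal G$ an *$M$-class* if its members are bounded by $M$ in absolute value and, for each $\delta\in(0,1]$, it is covered by at most $(M/\delta)^M$ brackets of $L^1(F)$-size $\delta$. All our classes are Borel parametrized, so their suprema are measurable after completion.

**THEOREM 1.1.** *Let $\mathcal G$ be an $M$-class with $Fg^2\le s^2$ for all $g\in\mathcal G$. Put $\Sigma_n=\sup_{g\in\mathcal G}|\sum_{i\le n}(g(X_i)-Fg)|$ and $\lambda=\log(e+1/s)$. There is $C=C(M)$ such that, for $x>0$,*

$$E\Sigma_n\le C\{(ns^2\lambda)^{1/2}+\lambda\},\tag{1.10}$$

$$P(|\Sigma_n-E\Sigma_n|\ge x)\le C\exp\Big(\frac{-x^2}{C(ns^2+E\Sigma_n+x)}\Big),\tag{1.11}$$

$$P(\max_{k\le n}\Sigma_k>x)\le9P(\Sigma_n>x/30).\tag{1.12}$$

Here (1.10) follows from Lemma 3.4.2 of [19], (1.11) is Talagrand's inequality [18] in Bernstein form, and (1.12) is due to Montgomery-Smith [15]. The usual restriction of (1.11) to countable classes is harmless. Indeed, letting the bracket size tend to zero shows that a.s. $\Sigma_n$ differs by at most $C(M)$ from the supremum over a suitable countable subclass.

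## 2. THE ALMOST SURE LIMIT

Assume (1.5) throughout, and write

$$h=h_n,\qquad \ell=\log(1/h),\qquad \alpha_n=(nh\ell)^{1/2},\qquad \tau_n=(\ell/(nh))^{1/2}.$$

Then $\tau_n\to\tau$. Let $\Lambda_n$ be $\Lambda$ with $\tau_n$ in place of $\tau$. Put

$$D_n(g)=\alpha_n^{-1}\sum_{i\le n}(g(X_i)-Fg),\qquad \chi_{z,a}=1_{(z+ha)K}-1_{zK}.$$

The ratio in (1.9) is then $W_n=\sup_{Z\times A}|D_n(\chi_{z,a})|$. From $1+x\le e^x$ we get, for bounded $g$,

$$E\exp(\ell D_n(g))\le\exp(\ell h^{-1}F\Lambda_n(g)).\tag{2.1}$$

Lebesgue measure is written $|\cdot|$, and $C$ denotes constants that do not depend on $n$.

We first describe the shells. Let $K'\supset K$ be closed and convex, with gauge $\|\cdot\|_{K'}$. Let $z=(t,r)$ range over a compact neighborhood of $Z$ in $\mathbb R^d\times(0,\infty)$, let $a=(v,\rho)\in A$, and let $h$ be small. For $y\in\partial K'$ the ray $s\mapsto t+(r+hs)y$ leaves $zK'$ at $s=0$. It leaves $(z+ha)K'$ at the value $s=w$ given by

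$$\|(r+hw)y-hv\|_{K'}=r+h\rho.$$

The gauge is Lipschitz, so $|w|\le C$. At a regular point $y$ with normal $\nu$, the gauge has gradient $\nu/\langle y,\nu\rangle$. Hence

$$w\to\langle v_0+\rho_0y,\nu\rangle/\langle y,\nu\rangle\qquad\text{as }(h,z,a)\to(0,z_0,a_0).\tag{2.2}$$

The symmetric difference of the two windows consists of the segments between $s=0$ and $s=w$. In these coordinates

$$dx=h(r+hs)^{d-1}\langle y,\nu\rangle\,ds\,d\sigma(y).\tag{2.3}$$

For a Borel set $Q\subset\partial K$ let $\chi^Q_{z,a}$ equal $\chi_{z,a}$ on the cone $\{t+\lambda y:\lambda>0,\ y\in Q\}$ and zero elsewhere. By (2.2), (2.3), upper semicontinuity and Fatou's lemma, as $(h,z,a)\to(0,z_0,a_0)$,

$$\limsup\ h^{-1}F\{\chi^Q_{z,a}=\pm1\}\le r_0^{d-1}\int_Q\langle v_0+\rho_0y,\nu(y)\rangle^\pm f(z_0y)\,d\sigma(y).\tag{2.4}$$

Let $Z_0$ be the set of $z\in Z$ such that $f$ is continuous at $zy$ for $\sigma$-almost all $y\in\partial K$. If $z_0\in Z_0$, the limit in (2.4) exists and equality holds. The inner product in (2.4) depends on $y$ only through $\nu(y)$. So for $Q=\nu^{-1}(E)$ the right side equals $m^\pm_{z_0,a_0}(\xi(E))$.

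If $|z'-z|\le\delta$ and $\delta$ is small, then $z'K'$ lies between the sets $t+(r\pm C\delta)K'$. Within any fixed ball, their difference has volume $O(\delta)$. This supplies the brackets for all classes below. It also gives

$$F|1_{zK}-1_{z'K}|\le C|z-z'|.\tag{2.5}$$

**LEMMA 2.1.** *Given $M$ and $\varepsilon>0$, there are $\eta,\kappa>0$ such that the following holds for all large $n$. If $n'\le n$ and $\mathcal G$ is an $M$-class with $n'F|g|\le\eta nh$ for all $g\in\mathcal G$, then*

$$P(\max_{k\le n'}\Sigma_k>\varepsilon\alpha_n)\le h^\kappa.$$

PROOF. By (1.12) it suffices to treat $\Sigma_{n'}$. If $c=\infty$, use Theorem 1.1 with $s^2=M\eta nh/n'$. For large $n$, (1.10) gives $E\Sigma_{n'}\le C(\eta^{1/2}+\tau_n)\alpha_n$. This is below $\varepsilon\alpha_n/2$ if $\eta$ is small, and (1.11) yields the claim.

If $c<\infty$, use brackets of size $h^2$ with endpoints bounded by $M$. Since $nh^2\to0$, it suffices to bound the centered sums at the endpoints, which satisfy $n'F|g|\le2\eta nh$. As $e^x-1-x\le|x|e^{|x|}$, Chernoff's bound gives, for $\theta>0$,

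$$P(\Sigma_{n'}>\varepsilon\alpha_n)\le2(M/h^2)^M\exp\big(-\tfrac12\theta\varepsilon\alpha_n+2\eta nh\,\theta e^{\theta M}\big).$$

Here $\alpha_n\sim c^{1/2}\ell$ and $nh\sim c\ell$. Choose $\theta$ large and then $\eta$ small. Q.E.D.

The next lemma extracts from (1.8) a chain of subspaces for the upper bound and a change of measure for the lower bound.

**LEMMA 2.2.** *Let $m=s|m|$ be a finite signed measure on $\mathbb R^p\setminus\{0\}$, where $s$ takes the values $\pm1$, and let $\varepsilon>0$. There are subspaces $\{0\}=L_0\subset\cdots\subset L_k=\mathbb R^p$ and numbers $0<\theta_1<\cdots<\theta_k$ with the following property. Put $\Delta_j=L_j\setminus L_{j-1}$, let $\vartheta=s\theta_j$ on $\Delta_j$, and let*

$$x_j=\theta_j^{-1}\Big(\dim L_j-\dim L_{j-1}+\int_{\Delta_j}\Lambda(\vartheta)\,d|m|\Big).$$

*Then*

$$\int_LJ(\vartheta)\,d|m|\le\dim L\quad\text{for every subspace }L,\tag{2.6}$$

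$$\int\Lambda'(\vartheta)\,dm\ge\Gamma(m)-\varepsilon,\qquad\sum_jx_j\le\Gamma(m)+\varepsilon.\tag{2.7}$$

PROOF. The measure $e_\theta=J(\theta)m^++J(-\theta)m^-$ increases with $\theta>0$. The minimizers in (1.8) are those of $\Psi_\theta(L)=\dim L-e_\theta(L)$. They exist because $e_\theta(L)$ is upper semicontinuous on each Grassmannian.

Let $\theta\le\theta'$, and let $L$ and $L'$ minimize $\Psi_\theta$ and $\Psi_{\theta'}$ respectively. Since $L\cup L'\subset L+L'$,

$$\Psi_{\theta'}(L+L')-\Psi_{\theta'}(L')\le\Psi_{\theta'}(L)-\Psi_{\theta'}(L\cap L')\le\Psi_\theta(L)-\Psi_\theta(L\cap L')\le0.$$

Hence $\Psi_\theta$ has a largest minimizer, and this minimizer increases with $\theta$. It equals $\{0\}$ for small $\theta$ and changes at most $p$ times.

Let $\theta_1<\cdots<\theta_{k-1}$ be its points of change in $(0,2p/\varepsilon)$, and put $\theta_0=0$ and $\theta_k=2p/\varepsilon$. For $j<k$ let $L_j$ be its value on $(\theta_j,\theta_{j+1})$. Put $L_k=\mathbb R^p$, which may equal $L_{k-1}$. By continuity, $L_{j-1}$ minimizes $\Psi_{\theta_j}$ for $1\le j\le k$, and so does $L_j$ if $j<k$. Therefore

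$$e_{\theta_j}(\Delta_j)=\dim L_j-\dim L_{j-1},\qquad1\le j<k.\tag{2.8}$$

For any $L$, comparison of $L_{j-1}$ with $L_{j-1}+(L\cap L_j)$ gives

$$e_{\theta_j}(L\cap\Delta_j)\le\dim(L\cap L_j)-\dim(L\cap L_{j-1}).$$

Summation over $j$ proves (2.6).

By (2.8), the minimum in (1.8) equals $\sum_je_{\theta\wedge\theta_j}(\Delta_j)$ for $\theta<\theta_k$. For $\theta\ge\theta_k$ both quantities lie in $[0,p]$. Since $J(s\theta)/\theta^2$ is the derivative of $\Lambda(s\theta)/\theta$,

$$\int_0^\infty J(s(\theta\wedge\theta_j))\frac{d\theta}{\theta^2}=\frac{\Lambda(s\theta_j)+J(s\theta_j)}{\theta_j}=s\Lambda'(s\theta_j).\tag{2.9}$$

It follows that $|\Gamma(m)-\int\Lambda'(\vartheta)\,dm|\le p/\theta_k=\varepsilon/2$. By (2.8) and (2.9), $x_j=\int_{\Delta_j}\Lambda'(\vartheta)\,dm$ for $j<k$, while $x_k$ exceeds the corresponding integral by at most $p/\theta_k$. This proves (2.7). Q.E.D.

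**LEMMA 2.3.** *For every $\varepsilon>0$ we have $P(W_n\le\sup_Z\gamma+\varepsilon)\to1$.*

PROOF. Fix $(z_0,a_0)\in Z\times A$ and put $m=m_{z_0,a_0}$. We find a neighborhood $V$ of this point in $Z\times A$ such that

$$P\big(\sup_VD_n(\chi_{z,a})\le\Gamma(m)+4\varepsilon\big)\to1.\tag{2.10}$$

The same argument applies to $-\chi_{z,a}$ and $-m$, and compactness then proves the lemma.

Apply Lemma 2.2 to $m$, and define the closed convex sets

$$K_j=\{x:\langle x,u\rangle\le H(u)\text{ for all unit vectors }u\text{ with }\xi(u)\in L_j\}\supset K.$$

The set $zK_j$ is given by the inequalities $\langle x,u\rangle\le\langle z,\bar u\rangle$ for the same $u$. So, for $z-z_0\in\mathbb R^p$, both $zK_j$ and $(z+ha_0)K_j$ depend on $z$ only through the projection of $z-z_0$ on $L_j$. A regular point $y\in\partial K$ with $\xi(\nu(y))\in L_j$ is also a regular boundary point of $K_j$, with the same normal.

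Let $\eta>0$. Choose compact sets $Q_j$ of regular points $y\in\partial K$ with $\xi(\nu(y))\in\Delta_j$, such that $\sigma(\partial K\setminus\bigcup_jQ_j)\le\eta$. Let $O_j$ be the $\zeta$-neighborhood of $z_0Q_j$, with $\zeta\le1$ so small that these sets are disjoint. Put

$$g_{z,j}=(1_{(z+ha_0)K_j}-1_{zK_j})1_{O_j}.$$

We claim that, for small $\zeta$, as $(h,z,a)\to(0,z_0,a_0)$,

$$\limsup\ h^{-1}F|g_{z,j}-\chi^{Q_j}_{z,a}|\le\eta.\tag{2.11}$$

On the cone over $Q_j$, both shells eventually lie in $O_j$, and their widths $w$ have the same limit (2.2). This cone therefore contributes $o(1)$. The rest of the support of $g_{z,j}$ eventually lies on rays through points $y\in\partial K_j\setminus Q_j$ within distance $2\zeta/r_0$ of $Q_j$. Since $Q_j$ is compact, the surface measure of these points tends to zero with $\zeta$. Now (2.3) gives (2.11).

Choose an orthonormal basis of $\mathbb R^p$ whose first $\dim L_j$ vectors span $L_j$, for every $j$. Obtain $[z]$ from $z$ by rounding the coordinates of $z-z_0$ in this basis to multiples of $h/\ell$. By (2.3), (2.5) and (2.11), for small $V$ and large $n$,

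$$F|R_{z,a}|\le C\eta h\ \text{ on }V,\qquad\text{where }R_{z,a}=\chi_{z,a}-\sum_jg_{[z],j}.$$

These remainders form an $M$-class, and neither $M$ nor $C$ depends on $\eta$. So for small $\eta$, Lemma 2.1 gives $\sup_V|D_n(R_{z,a})|\le\varepsilon$ with probability tending to one.

Put $\delta=\varepsilon\theta_1$ and $G_{z,j}=\sum_{i\le j}\theta_ig_{[z],i}$. The summands have disjoint supports. By (2.4) and (2.11), if $\eta$ and then $V$ are small and $n$ is large,

$$h^{-1}F\Lambda_n(G_{z,j})\le\int_{L_j}\Lambda(\vartheta)\,d|m|+\delta.$$

Hence (2.1) and the definition of $x_i$ yield

$$P\Big(D_n(G_{z,j})>\sum_{i\le j}\theta_ix_i+2\delta\Big)\le h^{\dim L_j+\delta}.$$

As $z$ varies, there are only $O((\ell/h)^{\dim L_j})$ different functions $G_{z,j}$. So, with probability tending to one, for all $j$ and throughout $V$,

$$B_j:=\sum_{i\le j}\theta_i\big(D_n(g_{[z],i})-x_i\big)\le2\delta.$$

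With the convention $1/\theta_{k+1}=0$, summation by parts gives

$$\sum_j\big(D_n(g_{[z],j})-x_j\big)=\sum_jB_j\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)\le2\varepsilon.$$

Together with (2.7) and the bound on the remainders, this proves (2.10). Q.E.D.

**LEMMA 2.4.** *For $z_0\in Z_0$ and $\varepsilon>0$ we have $P(W_n\ge\gamma(z_0)-\varepsilon)\ge h^\varepsilon$ for all large $n$.*

PROOF. Fix $a\in A$ and put $m=m_{z_0,a}$. It suffices to prove that

$$P\big(\sup_{z\in Z}D_n(\chi_{z,a})\ge\Gamma(m)-2\varepsilon\big)\ge h^{3\varepsilon}\tag{2.12}$$

for large $n$, since the argument applies equally to $-\chi_{z,a}$ and $-m$.

*Step 1: nearly flat pieces.* Take $\vartheta$ from Lemma 2.2 and put $d\mu=J(\vartheta)\,d|m|$. By (2.6) and compactness of the Grassmannians, there is $\delta_0>0$ such that

$$\mu\{x:\operatorname{dist}(x,L)\le2\delta_0\}\le\dim L+\varepsilon\quad\text{for every subspace }L.\tag{2.13}$$

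Let $\delta\le\delta_0$ be small in terms of $\delta_0$ and $K$, as required in Step 2. Partition the unit sphere into nonempty Borel sets $E_1,\ldots,E_N$ such that $\xi(E_i)$ has diameter at most $\delta$ and $\vartheta$ has a constant value $\vartheta_i$ on $\xi(E_i)$. Choose $u_i\in E_i$, and put

$$\xi_i=\xi(u_i),\qquad\mu_i=\mu(\xi(E_i)),\qquad S_{z,i}=\{\chi_{z,a}^{\nu^{-1}(E_i)}=\operatorname{sgn}\vartheta_i\}.$$

For each $z$ the sets $S_{z,i}$ are disjoint and have volume $O(h)$. Since $z_0\in Z_0$,

$$h^{-1}F\{S_{z,i}\}\to|m|(\xi(E_i))\qquad\text{as }(h,z)\to(0,z_0).\tag{2.14}$$

From now on $z$ and $z'$ range over a small neighborhood $V$ of $z_0$ in $Z$, equipped with $p$-dimensional Lebesgue measure.

If $x\in S_{z,i}$ and $x'\in S_{z',i}$, then

$$|\langle x-x',u_i\rangle-\langle z-z',\xi_i\rangle|\le\delta(|x-x'|+|z-z'|)+Ch.\tag{2.15}$$

To see this, write $x=zy+O(h)$ with $u=\nu(y)\in E_i$. Then $\langle x,u\rangle=\langle z,\bar u\rangle+O(h)$ and $\langle x',u\rangle\le\langle z',\bar u\rangle+O(h)$. Subtract, and replace $u$ and $\xi(u)$ by $u_i$ and $\xi_i$. Interchanging the two points gives the other half of (2.15).

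*Step 2: overlaps of two shells.* Call vectors $v_1,\ldots,v_k$ *transversal* if $\max_j|\langle x,v_j\rangle|\ge2\delta|x|$ on some $k$-dimensional subspace. We use the following fact twice.

(T) Let $v_1,\ldots,v_k$ be transversal. If a Borel subset of a fixed ball satisfies $|\langle x-x',v_j\rangle|\le\delta|x-x'|+Ch$ for all its points $x,x'$ and all $j$, then it has measure $O(h^k)$.

Indeed, its sections parallel to that subspace have diameter at most $Ch/\delta$.

We first show that, if $\delta$ and $V$ are small,

$$|S_{z,i}\cap S_{z',i'}|=O(h^2)\qquad\text{whenever }|u_i-u_{i'}|>4\delta.\tag{2.16}$$

Suppose that also $|u_i+u_{i'}|>4\delta$. Then $u_i$ and $u_{i'}$ are transversal, because their sum and difference are orthogonal. So (2.16) follows from (T) and (2.15), applied to each of the two sets with its parameter held fixed.

Suppose instead that $|u_i+u_{i'}|\le4\delta$. A common point $zy+O(h)=z'y'+O(h)$ would give $|y-y'|\le C(|z-z'|+h)$. On the other hand,

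$$\langle y-y',\nu(y)\rangle\ge2\min H-6\delta\max H,$$

with extrema over the unit sphere. These bounds are incompatible for small $\delta$, $V$ and $h$, so the intersection is empty.

Now define

$$I(z,z')=\Big\{i:\ \Big|S_{z,i}\cap\bigcup_{i'}S_{z',i'}\Big|>h/\ell\Big\},\qquad\mu(z,z')=\sum_{i\in I(z,z')}\mu_i.$$

We claim that, uniformly in $z\in V$,

$$|\{z'\in V:\mu(z,z')>k-1+\varepsilon\}|=O(\ell^kh^k),\qquad k=1,\ldots,p.\tag{2.17}$$

Take $z'$ in this set. By (2.13) we can successively choose $i_1,\ldots,i_k\in I(z,z')$ so that each $\xi_{i_j}$ is at distance more than $\delta_0$ from the span of its predecessors. On the span of these vectors, $\max_j|\langle x,\xi_{i_j}\rangle|\ge\delta_1|x|$, where $\delta_1>0$ depends only on $\delta_0$ and $K$.

For each $j$ there is $i_j'$ with

$$|S_{z,i_j}\cap S_{z',i_j'}|>h/(N\ell).\tag{2.18}$$

For large $n$, (2.16) forces $|u_{i_j}-u_{i'_j}|\le4\delta$. Since $\xi$ is Lipschitz, the vectors $\xi_{i'_1},\ldots,\xi_{i'_k}$ are transversal if $\delta$ was chosen small enough in terms of $\delta_1$ and $K$.

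Fix such a pair of index tuples. For any $x_1,\ldots,x_k$, the set of $z'\in V$ with $x_j\in S_{z',i'_j}$ for all $j$ has measure $O(h^k)$. This follows from (T) in $\mathbb R^p$ and from (2.15) with $x=x'=x_j$. Integration over $x_j\in S_{z,i_j}$ gives

$$\int_V\prod_{j\le k}|S_{z,i_j}\cap S_{z',i'_j}|\,dz'=O(h^{2k}).$$

By Markov's inequality, (2.18) holds for all $j$ only on a set of $z'$ of measure $O(\ell^kh^k)$. There are finitely many tuples, so (2.17) follows.

Since $\mu(z,z')\le p$, we conclude from (2.17) that

$$\sup_{z\in V}\int_Vh^{-\mu(z,z')}\,dz'\le C\ell^ph^{-\varepsilon}.\tag{2.19}$$

*Step 3: two moments.* Put

$$Y(g)=\exp(\ell D_n(g)-\ell h^{-1}F\Lambda_n(g)),\qquad\phi_{z,i}=\vartheta_i1_{S_{z,i}},\qquad\phi_z=\sum_i\phi_{z,i}.$$

Then $Y(\phi_z)=\prod_iY(\phi_{z,i})$. The number $q=F(e^{\tau_n\phi_z}-1)$ is $O(\tau_nh)$, so $nq^2=O(h\ell)$. Hence, uniformly in $z$,

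$$EY(\phi_z)=(1+q)^ne^{-nq}\to1.$$

Let $P_z$ have density $Y(\phi_z)/EY(\phi_z)$ with respect to $P$. Under $P_z$ the first $n$ vectors are independent with density $fe^{\tau_n\phi_z}/(1+q)$. If $g$ is bounded and supported on a set of volume $O(h)$, then under $P_z$ the variable $D_n(g)$ has variance $O(1/\ell)$ and mean

$$\frac1{\tau_nh}F\Big[g\Big(\frac{e^{\tau_n\phi_z}}{1+q}-1\Big)\Big]=h^{-1}F[g\Lambda_n'(\phi_z)]+O(h).$$

By (2.14), as $(h,z)\to(0,z_0)$, the mean of $\ell^{-1}\log Y(\phi_{z,i})$ tends to $\mu_i$, and the mean of $D_n(\chi_{z,a})$ tends to $\int\Lambda'(\vartheta)\,dm$. Define

$$\mathcal E_z=\{D_n(\chi_{z,a})\ge\Gamma(m)-2\varepsilon\}\cap\bigcap_{i\le N}\{Y(\phi_{z,i})\le h^{-\mu_i-\varepsilon/N}\}.$$

If $V$ is small, (2.7) and Chebyshev's inequality give $\inf_{z\in V}P_z(\mathcal E_z)\to1$. So the variable $\bar Y=\int_VY(\phi_z)1_{\mathcal E_z}\,dz$ satisfies $E\bar Y\to|V|>0$.

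For the second moment, fix $z,z'$ and put $\phi=\sum_{i\notin I(z,z')}\phi_{z,i}$. On $\mathcal E_z$ we have

$$Y(\phi_z)\le h^{-\mu(z,z')-\varepsilon}\,Y(\phi).$$

Since $\Lambda_n(x+y)-\Lambda_n(x)-\Lambda_n(y)=\Lambda_n'(x)\Lambda_n'(y)$, inequality (2.1) gives

$$E[Y(\phi)Y(\phi_{z'})]\le\exp\big(\ell h^{-1}F[\Lambda_n'(\phi)\Lambda_n'(\phi_{z'})]\big)\le C.$$

The last step holds because $\phi\phi_{z'}$ vanishes outside a set of volume at most $Nh/\ell$. By (2.19), $E\bar Y^2\le C\ell^ph^{-2\varepsilon}$. Hence $P(\bar Y>0)\ge(E\bar Y)^2/E\bar Y^2\ge h^{3\varepsilon}$ for large $n$, which proves (2.12). Q.E.D.

**THEOREM 2.1.** *Let $f$ be bounded and upper semicontinuous, let $K$, $Z$ and $A$ be as in* (1.4)*, and assume* (1.5) *and* (1.6)*. Then, with $\sup\emptyset=0$, almost surely*

$$\sup_{z\in Z_0}\gamma(z)\le\liminf_{n\to\infty}\frac{\Omega_n(h_n)}{(h_n\log(1/h_n))^{1/2}}\le\limsup_{n\to\infty}\frac{\Omega_n(h_n)}{(h_n\log(1/h_n))^{1/2}}\le\sup_{z\in Z}\gamma(z).\tag{2.20}$$

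*In particular,* (1.9) *holds if $f$ is continuous at every boundary point of every window $zK$, $z\in Z$. It also holds if $Z_0$ is dense in $Z$ and $\gamma$ is continuous.*

PROOF. By (2.5) and (1.10), $EW_n$ is bounded. Thus (1.11) gives

$$P(|W_n-EW_n|\ge x)\le Ch_n^{x^2/C},\qquad0<x\le1.\tag{2.21}$$

With Lemma 2.3 this yields $\limsup EW_n\le\sup_Z\gamma$. Suppose that $EW_n\le\gamma(z_0)-2x$ infinitely often, for some $z_0\in Z_0$ and $x\in(0,1]$. Then (2.21) contradicts Lemma 2.4 with $\varepsilon<\min(x,x^2/C)$. Hence $\liminf EW_n\ge\sup_{Z_0}\gamma$.

Let $n_k$ be the integer part of $(1+\eta)^k$, where $0<\eta<1/2$. By (1.6), $\sum_kh_{n_k}^\kappa<\infty$ for every $\kappa>0$. So (2.21) and the Borel–Cantelli lemma prove (2.20) along $(n_k)$.

For large $k$ and $n_k\le n\le n_{k+1}$, condition (1.6) gives

$$n-n_k\le2\eta n_k,\qquad0\le h_{n_k}-h_n\le2\eta h_{n_k},\qquad1\le\alpha_n/\alpha_{n_k}\le1+2\eta.$$

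By (2.5), $|\alpha_nW_n-\alpha_{n_k}W_{n_k}|$ is at most the sum of two suprema of centered sums, both over functions $g=1_{zK}-1_{z'K}$. The first involves the vectors $X_{n_k+1},\ldots,X_n$ and functions with $F|g|\le Ch_{n_k}$. The second involves $X_1,\ldots,X_{n_k}$ and functions with $F|g|\le C\eta h_{n_k}$.

Given $\varepsilon>0$, take $\eta$ small. By Lemma 2.1 and the Borel–Cantelli lemma, a.s. for all large $k$ both suprema are at most $\varepsilon\alpha_{n_k}$ throughout the block. Let $\varepsilon$ and $\eta$ tend to zero. Q.E.D.

## 3. SOME EXPLICIT CONSTANTS

Assume (1.5) and (1.6) in this section. The functional $\Gamma$ increases with $m^+$ and with $m^-$. Also $\Gamma(m)\le\Gamma(|m|)$, because $J(-\theta)\le J(\theta)$ for $\theta>0$.

**LEMMA 3.1.** *Let $m$ be as in Lemma 2.2, and suppose that $m\ge0$ or $c=\infty$. Put $q_k=\max\{|m|(L):\dim L=k\}$ for $0\le k\le p$. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the increments of the least concave majorant of $(q_k)$. Then*

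$$\Gamma(m)=\sum_{k=1}^pb_c(\lambda_k)\le p\,b_c(q_p/p).\tag{3.1}$$

*Equality holds on the right if and only if $|m|(L)\le q_p\dim L/p$ for every subspace $L$.*

PROOF. The minimum in (1.8) is $\min_k\{k+J(\theta)(q_p-q_k)\}$. It is unchanged when $(q_k)$ is replaced by its least concave majorant, and so it equals $\sum_k\min\{1,\lambda_kJ(\theta)\}$.

Let $\lambda>0$, and define $\theta_*>0$ by $\lambda J(\theta_*)=1$. For finite $c$ this means $e^{\tau\theta_*}=\beta^+_{c\lambda}$. By (2.9),

$$\int_0^\infty\min\{1,\lambda J(\theta)\}\,\theta^{-2}\,d\theta=\lambda\Lambda'(\theta_*)=b_c(\lambda).$$

This proves the formula. The integral also shows that $b_c$ is continuous, increasing and strictly concave. Jensen's inequality gives the upper bound, with equality exactly when all $\lambda_k$ are equal. Q.E.D.

We can now settle the modulus (1.2).

**COROLLARY 3.1.** *Let $f$ be continuous on $[0,1]^d$ and zero outside it, and let $F_1,\ldots,F_d$ be the partial derivatives of its distribution function on the cube. Suppose that the norm in* (1.2) *is invariant under sign changes of the coordinates. Then*

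$$\lim_{n\to\infty}\frac{\omega'_n(h_n)}{(h_n\log(1/h_n))^{1/2}}=\max_{t\in[0,1]^d,\ \|v\|\le1}\ \sum_{j=1}^db_c(|v_j|F_j(t))\quad\text{a.s.}\tag{3.2}$$

*For the uniform law, the Euclidean norm and $h_n=cn^{-1}\log n$, the limit is $(cd)^{1/2}(\beta^+_{c/\sqrt d}-1)$.*

PROOF. Take $K=[-1,1]^d$, $Z=[-1,0]^d\times\{1\}$ and $A=\{(v,0):\|v\|\le1\}$. The window with upper corner $t$ has value $U_n(t)$. Projecting a corner onto the unit cube does not increase distances, and a.s. it does not change $U_n$. So $\Omega_n(h)=\omega_n'(h)$ for small $h$.

The measure (1.7) has mass $v_jF_j(t)$ at the $j$-th unit vector and no other mass. By Lemma 3.1, the value of $\Gamma$ is at most the sum in (3.2), with equality when $v\ge0$. Thus $\gamma$ is continuous. The relative interior of $Z$ lies in $Z_0$, so Theorem 2.1 applies. In the uniform Euclidean case, monotonicity and concavity of $b_c$ place the maximum at $t_j=1$, $v_j=d^{-1/2}$. Q.E.D.

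In the last two corollaries the sample is uniform on $[0,1]^d$, $d\ge2$, and all windows $zK$, $z\in Z$, lie in the open cube. Then (1.9) holds.

**COROLLARY 3.2.** *In this setting let $c=\infty$, $r_1=r_2=1$ and $A=\{(v,0):|v|\le1\}$. Let $\Pi$ be the largest $(d-1)$-dimensional volume of an orthogonal projection of $K$ on a hyperplane. The limit* (1.9) *is at most $2(d\Pi)^{1/2}$, with equality if $K$ is strictly convex. If $K$ is a box whose pairs of opposite facets have areas $s_1,\ldots,s_d$ per facet, the limit is*

$$2\Big(\sum_{j=1}^ds_j^{2/3}\Big)^{3/4},$$

*and this equals $2(d\Pi)^{1/2}$ only for a cube.*

PROOF. For a unit vector $v$, the total variation of (1.7) is twice the volume of the projection of $K$ along $v$. So (3.1) gives the bound.

Let $K$ be strictly convex. The points with normal orthogonal to a given direction lie on the circumscribed cylinder with that direction, at most one on each generating line. They have surface measure zero. Hence no proper subspace carries mass, and equality holds in (3.1).

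For a box, Lemma 3.1 gives $\Gamma=2\sum_j(s_j|v_j|)^{1/2}$, and Hölder's inequality gives the stated maximum over $v$. Here $\Pi=(\sum_js_j^2)^{1/2}$, so the last assertion is the equality case of the power mean inequality. Q.E.D.

In particular, the limit is not continuous in $K$ for the Hausdorff metric, since every box is a limit of strictly convex bodies.

For dilations the relevant object is the *cone-volume measure* on the unit sphere,

$$V_K(E)=d^{-1}\int_{\nu^{-1}(E)}\langle y,\nu(y)\rangle\,d\sigma(y),$$

whose total mass is $|K|$. Consider the two conditions

$$V_K\{u:u\in L\}\le\frac{\dim L}{d}\,|K|\quad\text{for all linear subspaces }L\subset\mathbb R^d,\tag{3.3}$$

$$V_K\{u:u/H(u)\in B\}\le\frac{\dim B+1}{d+1}\,|K|\quad\text{for all affine subspaces }B\subset\mathbb R^d.\tag{3.4}$$

The first is the inequality in the subspace concentration condition of the logarithmic Minkowski problem [4]. Every convex body with centroid at the origin satisfies (3.3), by Böröczky & Henk [3], and (3.4), by Eller & Freyer [9].

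**COROLLARY 3.3.** *In the same uniform setting let $c\in(0,\infty]$, $r_2=1$ and $A=\{0\}\times[0,1]$.*

(i) *If $r_1=1$, the limit* (1.9) *is at most $d\,b_c(|K|)$, with equality if and only if* (3.3) *holds.*

(ii) *If $r_1<1$, the limit is at most $(d+1)\,b_c(d|K|/(d+1))$, with equality if and only if* (3.4) *holds.*

*In both cases, a window dilated about its centroid gives a limit that depends on $K$ only through its volume.*

PROOF. The measure (1.7) is $\rho r^{d-1}d$ times the image of $V_K$ under $\xi$. It is nonnegative, so the supremum in (1.9) is the value of $\Gamma$ at $\rho=r=1$. Apply Lemma 3.1 with $q_p=d|K|$.

In case (ii), subspaces of $\mathbb R^d\times\{0\}$ carry no mass. Every other subspace $L$ of $\mathbb R^{d+1}$ corresponds to the affine subspace $B=\{x:(x,1)\in L\}$, of dimension $\dim L-1$. Moreover $\xi(u)\in L$ exactly when $u/H(u)\in B$. So the equality condition of Lemma 3.1 is (3.4). Q.E.D.

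As an example, let $K$ be a simplex in which the origin has barycentric coordinates $\pi_0,\ldots,\pi_d$. Then $V_K$ has atoms $\pi_i|K|$, and any $d$ of the facet normals are linearly independent. So in case (i) the limit equals $d\,b_c(|K|)$ as long as $\max_i\pi_i\le1/d$, and it is strictly smaller once the center of dilation leaves this region.
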